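# Tight bounds on branch-and-cut trees for random instances of the double traveling salesman problem with multiple stacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbato, Grappe, Lacroix and Wolfler Calvo formulated the double TSP with multiple stacks with arc and precedence variables. We study branch-and-cut trees for this formulation that branch on variables. Each node may use all tournament constraints and all locally valid inequalities in which one of the two circuits contributes a bounded number of arc variables. Consider a fixed number $s\ge2$ of stacks and $n$ items located uniformly at random in two squares. With high probability, the smallest tree proving a lower bound within a factor $g$ of the optimum has $\exp(\Theta(n\log(2g)/g^2))$ leaves, for every $g$ between $1$ and a small constant times $n^{1/4}$. Beyond a larger constant times $n^{1/4}$, the root suffices. In particular, proving optimality takes $2^{\Theta(n)}$ nodes. For symmetric metric costs and infinite capacity, we also show that adding all valid inequalities that omit the arc variables of one circuit leaves a worst-case integrality gap of $\Theta(1+\sqrt n/s)$.

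*Keywords:* Traveling salesman problem, Multiple stacks, Branch-and-cut, Lower bounds, Random instances

---

In this paper, we measure how far a wide class of cutting planes can help in solving the *double TSP with multiple stacks*. A vehicle collects $n$ items along a Hamiltonian circuit in one city and places each on top of one of $s$ stacks of capacity $q$. It then delivers them along a Hamiltonian circuit in a second city, always unloading from the top of a stack. The total length of the two circuits is to be minimized. The problem was introduced in [1], together with a benchmark whose locations are drawn at random in a square.

Several branch-and-cut algorithms have been designed for it [2–5]. Barbato, Grappe, Lacroix and Wolfler Calvo [4] use arc and precedence variables. They prove that every facet of the precedence ATSP (PATSP) polytope, which describes a single circuit, yields facets of their polytope. They add circuit inequalities in the precedence variables, and the tournament constraints of [3]. Their algorithm solves the two-stack benchmark instances with 16 items and some with 18. They observe no combinatorial explosion of the tree, and propose to look for further PATSP facets.

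We determine the limit of this approach. We allow branching on any variable. At each node, we grant all tournament constraints and every locally valid inequality that has at most $r$ arc variables in one of the two circuits. Already for $r=0$, this includes all PATSP facets and all valid inequalities in the precedence variables. For fixed $s$ and $r$, on uniform random instances with unrounded Euclidean costs, the smallest tree proving a lower bound within a factor $g$ of the optimum has, with high probability,
$$\exp\left(\Theta\left(\frac{n\log(2g)}{g^2}\right)\right)$$
leaves. This holds from $g=1$ up to a constant times $n^{1/4}$, which is the order of the gap at the root. For $g=1$, the tree needs $\exp(\Omega(n/\sqrt r))$ leaves even when $r$ grows up to a constant times $n^{1/3}$.

The closest results we know concern the random Euclidean TSP. Frieze and Pegden [6] prove that branch-and-bound with the Held–Karp relaxation needs $\exp(\Omega(n/\log^6n))$ nodes, and Pegden and Sevekari [7] extend this to combs of bounded size. Our relaxations solve each of the two TSPs exactly, and our bounds on the exponent match up to a constant factor throughout the above range of $g$. Alfandari and Toulouse [8] compare the double TSP with a single TSP for the sum of the two costs. Together with [9], their comparison gives the order $n^{3/4}$ of the optimum of a random instance. Sparse cuts are studied in general in [10].

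We borrow three ideas. Averaging a circuit with its reverse comes from [4, Section 4]. Restricting to circuits that cross small boxes in a prescribed order comes from [6,7]. Our count of leaves is a form of the Prover–Delayer game [11], in its asymmetric version [12].

Section 1 defines the model. In Section 2, we construct fractional points that survive the allowed cuts, and determine the worst-case gap at the root. Section 3 collects properties of random instances. The main result, Theorem 4.1, is proved in Section 4. Three technical proofs are given in the Appendix.

## 1. Definitions

The items are $1,\dots,n$, with $n\ge2$, and $0$ is the depot. An *ordering* $\pi=v_1,\dots,v_n$ of the items is identified with the circuit $0,v_1,\dots,v_n,0$. We set $\chi^\pi_{ij}=1$ if $(i,j)$ is an arc of $\pi$, and $\gamma^\pi_{ij}=1$ if item $i$ precedes item $j$. All other entries are $0$. The restriction $\pi|_K$ to a set $K$ of items is also viewed as a circuit through the depot.

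The costs $c^P$ and $c^D$ are always symmetric and *metric*, that is, nonnegative and subject to the triangle inequality. We write $\mathrm{tsp}^P$ and $\mathrm{tsp}^D$ for the lengths of shortest Hamiltonian circuits.

It is convenient to read the delivery circuit backwards. A *solution* is then a pair $(\pi,\rho)$ of orderings for which the items can be partitioned into $s$ classes of size at most $q$, with $\pi$ and $\rho$ agreeing on each class. Its cost is $c^P(\pi)+c^D(\rho)$, and $\mathrm{opt}$ is the minimum cost. We assume $s\geq2$ and $q\ge n/s$, where $q$ is an integer or $\infty$. Hence $(\pi,\pi)$ is always a solution. The characteristic point of $(\pi,\rho)$ is
$$(x^P,y^P,x^D,y^D)=(\chi^\pi,\gamma^\pi,\chi^\rho,\gamma^\rho).$$
These are the variables of [4], with the indices of the delivery variables transposed.

A *partial solution of size $t$* is a solution on some $t$ items, with the capacity ignored. Let $\tau$ list the classes of a partial solution $(\pi,\rho)$ one after the other, each in its common order. As observed in [8, Lemma 3.1], the triangle inequality gives
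$$c^P(\tau)\le s\,c^P(\pi),\qquad c^D(\tau)\le s\,c^D(\rho).\tag{1}$$

For a path $R$ with $|R|$ arcs, let $T(R)$ be the set of arcs $(i,j)$ with $i$ before $j$ on $R$. A *tournament constraint* is an inequality
$$x^P(T(R_P))+x^D(T(R_D))\le|R_P|+|R_D|-1.\tag{2}$$

A *tree* is a finite rooted binary tree in which each internal node selects a variable, and its two children fix that variable to $0$ and to $1$. Let $\mathcal S_v$ be the set of solutions satisfying the fixings at node $v$. A linear inequality is *$r$-admissible at $v$* if it is valid for $\mathcal S_v$ and at least one of the following holds:

- it has at most $r$ nonzero coefficients on $x^P$;
- it has at most $r$ nonzero coefficients on $x^D$;
- it is a tournament constraint.

Let $\mathrm{LB}_r(v)$ be the infimum of $c^Px^P+c^Dx^D$ subject to all these inequalities. It is $+\infty$ if $\mathcal S_v=\emptyset$. For $g\ge1$, let $N_r(g)$ be the least number of leaves of a tree in which every leaf satisfies $\mathrm{LB}_r(v)\ge\mathrm{opt}/g$.

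**Remark 1.1.** Every family of valid inequalities described in [4] is $0$-admissible. The symmetry-breaking equation $y^P_{12}=1$ used there saves at most a factor two, since a tree for one half of the solutions can be mirrored. Fixing a variable by reduced costs or strong branching amounts to a branching with one child pruned, so these techniques save at most a factor $O(n^2)$. The generic cuts of a solver are covered only when they are admissible.

## 2. Fractional points of the strengthened formulation

Fix an ordering and some disjoint, pairwise nonadjacent segments of it, each with at least two items. We call these segments *blocks*. Let $\mathcal B$ be the set of orderings obtained by permuting the items within each block. A random member $\alpha$ of $\mathcal B$ is *balanced* if its restrictions $\alpha_U$ to the blocks $U$ are independent, and each has the same distribution as its reverse.

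A node $v$ *hosts* a set $\mathcal F$ of orderings if every solution in $\mathcal F\times\mathcal F$ belongs to $\mathcal S_v$.

**Lemma 2.1.** *If $v$ hosts $\mathcal B$ and $\alpha,\beta$ are balanced, then $\mathrm{LB}_0(v)\le\mathbb E\,c^P(\alpha)+\mathbb E\,c^D(\beta)$.*

**Proof.** We show that the point
$$z=(\mathbb E\chi^\alpha,\mathbb E\gamma^\alpha,\mathbb E\chi^\beta,\mathbb E\gamma^\beta)\tag{3}$$
satisfies all $0$-admissible inequalities. Two items of the same block appear in either order with probability $1/2$, and the order of any other pair is constant on $\mathcal B$. Hence $\mathbb E\gamma^\alpha=\mathbb E\gamma^\beta$.

Outside the coordinates $x^D$, the point $z$ is therefore the mean characteristic point of $(\alpha,\alpha)\in\mathcal S_v$. It satisfies every valid inequality without $x^D$. Inequalities without $x^P$ are handled by $(\beta,\beta)$.

Now consider (2). The only spanning path of the acyclic tournament $T(R)$ is $R$. Thus $\chi^\pi(T(R))$ equals $|R|$ if $\pi$ contains $R$, and is at most $|R|-1$ otherwise. If $z$ violates (2), then
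$$\Pr[R_P\subseteq\alpha]+\Pr[R_D\subseteq\beta]>1.$$
Both terms are positive, and we may assume that the first exceeds $1/2$. An arc with an end in a block disappears when that block is reversed, so it occurs with probability at most $1/2$. Hence no arc of $R_P$ has an end in a block, and every member of $\mathcal B$ contains $R_P$. Some outcome of $\beta$ then contains both paths, so (2) is not valid for $\mathcal S_v$. □

The same point survives more cuts when its arc values are small. Close each ordering of a block $U$ into a cycle on $U\cup\{*\}$ by joining its two ends to a new vertex $*$.

**Lemma 2.2.** *In the setting of Lemma 2.1, let $r\ge1$. Suppose that every block $U$ satisfies $4r+1\le|U|\le q/r$. Suppose also that each undirected edge lies on the cycle of $\alpha_U$ with probability at most $1/(10r)$, and likewise for $\beta_U$. Then $\mathrm{LB}_r(v)\le\mathbb E\,c^P(\alpha)+\mathbb E\,c^D(\beta)$.*

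The proof is in the Appendix.

It is noted in [4] that, for symmetric costs, the basic relaxation is no better than two independent TSPs. This remains true at the root with all $0$-admissible inequalities, and the resulting loss can be determined.

**Theorem 2.3.** *For symmetric metric costs, the root satisfies $\mathrm{LB}_0=\mathrm{tsp}^P+\mathrm{tsp}^D$. For infinite capacity, the supremum of $\mathrm{opt}/(\mathrm{tsp}^P+\mathrm{tsp}^D)$ over such costs, not all zero, is $\Theta(1+\sqrt n/s)$, with absolute implied constants.*

**Proof.** The inequalities $c^Px^P\ge\mathrm{tsp}^P$ and $c^Dx^D\ge\mathrm{tsp}^D$ are $0$-admissible. For the converse bound, apply Lemma 2.1 with a single block containing all items, and randomly oriented shortest circuits.

The ratio is always at least $1$. Let the items be $n$ distinct points of $\{1,\dots,\lceil\sqrt n\rceil\}^2$. Take the two coordinates as pickup and delivery positions on a line, with both depots at $0$. Then $\mathrm{tsp}^P+\mathrm{tsp}^D\le8\sqrt n$. Every arc satisfies $c^P_{ij}+c^D_{ij}\ge1$, so (1) gives $\mathrm{opt}\ge n/s$. This proves the lower bound.

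For the upper bound, put $L=\mathrm{tsp}^P+\mathrm{tsp}^D$. Let $La_i$ and $Lb_i$ be the distances traveled up to item $i$ along shortest pickup and delivery circuits, and let $a_0=b_0=0$. Then $(a_i,b_i)\in[0,1]^2$, $c^P_{ij}\le L|a_i-a_j|$ and $c^D_{ij}\le L|b_i-b_j|$.

Divide the unit square into $m^2$ equal squares, where $m=\lceil\sqrt n/s\rceil$. Split the items of each square into as few groups of size at most $s^2$ as possible. There are at most $m^2+n/s^2\le2m^2$ groups.

We now use the Erdős–Szekeres argument. Sort a group by $a$, and repeatedly remove subsequences of $s$ items along which $b$ is nondecreasing. There are at most $s$ removals, and the removed items form a first batch. The remaining items form a second batch. It has no nondecreasing subsequence of length $s$, so it is a union of fewer than $s$ decreasing subsequences.

Let $\pi$ list each batch by increasing $a$. Let $\rho$ list the first batch by increasing $b$ and the second by decreasing $b$, with ties broken as in $\pi$. Each batch is then a partial solution. Concatenate the batches, visiting the squares row by row in alternating directions. This gives a solution that pays $O(L/m)$ per batch and per square, and $O(L)$ at the depots. Its cost is $O(Lm)$. □

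## 3. Random instances

In a *Euclidean instance*, each city is the square $[0,1)^2$ with the depot at its center. The locations in a city are distinct, and the costs are Euclidean distances. We view an item as the point of $[0,1)^4$ formed by its two locations. In a *random instance*, these points are independent and uniform. This is the benchmark distribution described in [4, Section 6], without rounding.

A *Z-ordering* of a finite subset of a cube lists the points of every dyadic subcube consecutively. One is obtained by recursive subdivision, and its restriction to any subset is again a Z-ordering. We need the following standard estimate for space-filling curves (compare [13]).

**Lemma 3.1.** *Let $d\in\{2,4\}$. A Z-ordering of $t$ points in a $d$-dimensional cube of side $\lambda$ is a path of Euclidean length $O(\lambda t^{1-1/d})$.*

Using a four-dimensional Z-ordering for both circuits shows that every Euclidean instance satisfies
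$$\mathrm{opt}\le C_0n^{3/4},\tag{4}$$
where $C_0$ is an absolute constant.

**Proposition 3.2.** *For fixed $s$, there are constants $\delta>0$ and $\kappa\ge3$ such that a random instance has the following properties with probability tending to $1$.*

*(P1) Every solution satisfies $c^P(\pi)\,c^D(\rho)\ge\delta n^{3/2}$, whatever the capacity. In particular, $\mathrm{opt}\ge2\sqrt\delta\,n^{3/4}$.*

*(P2) For $1\le t\le n$, at most $n^2(\kappa n/t)^{4t}$ partial solutions of size $t$ have cost at most $C_0n^{3/4}$.*

*(P3) Every dyadic cube of side $\mu\ge n^{-1/8}$ contains at most $2n\mu^4$ items.*

Both statements are proved in the Appendix.

## 4. Bounding the size of the tree...

**Theorem 4.1.** *For every fixed $s\ge2$, there are constants $\eta,C>0$ such that, with probability tending to $1$, a random instance satisfies the following for all capacities $q\ge n/s$, integers $r\ge1$ and reals $g\ge1$.*

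*(i) If $r^{3/4}g\le\eta n^{1/4}$, then*
$$\frac{\eta}{\sqrt r}\cdot\frac{n\log(2g)}{g^2}\ \le\ \log N_r(g)\ \le\ \log N_0(g)\ \le\ C\,\frac{n\log(2g)}{g^2}.$$

*(ii) If $g\ge Cn^{1/4}$, then $N_0(g)=1$.*

The middle inequality in (i) holds by definition. We prove the first in Section 4.1, and the remaining assertions in Section 4.2.

### 4.1. ...from below

We descend the tree while maintaining a reference ordering, initially a Z-ordering. Following the branch that agrees with this ordering is cheap. Following the other branch changes only a few short arcs. The number of ways to place these deviations bounds the number of leaves.

Fix a Euclidean instance, a Z-ordering $\sigma_0$ of its items, and a number $\lambda\in\{1,1/2,1/4,\dots\}$. A *cell* is the set of items of a nonempty dyadic cube of side $\lambda$. There are at most $\lambda^{-4}$ cells. An ordering is *regular* if it arises from $\sigma_0$ by permuting the items within each cell, leaving the first and last item of every cell in place. Let $K_0$ be the set of these first and last items.

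A *state* $(K,A,\sigma)$ consists of a set $K\supseteq K_0$ of items, a regular ordering $\sigma$, and a set $A$ of arcs of $\sigma$ with both ends in $K$. Its *family* is
$$\mathcal F(K,A,\sigma)=\{\tau\text{ regular}:\ \tau|_K=\sigma|_K,\ A\subseteq\tau\}.$$
Its *breakpoints* are the arcs of $\sigma$ that are not in $\sigma_0$. An item of $K$ is *open* if it is neither the last item of its cell nor the tail of an arc of $A$.

Two observations hold for every $\tau$ in the family.

(O1) If $w\notin K$, the last item of $K$ before $w$ in $\tau$ is open and lies in the cell of $w$.

(O2) Take a segment of $\tau$ disjoint from $K$, and move it directly after an open item of the same cell. The result belongs to the family and has at most three arcs that are not in $\tau$.

For (O1), the cell of $w$ begins and ends in $K$, and the successor of the item in question is outside $K$. For (O2), every destroyed arc has an end outside $K$ or leaves an open item, so it is not in $A$.

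**Lemma 4.2.** *Let $\mathcal F$ be the family of a state $(K,A,\sigma)$. Let $f$ be one of the functions $\tau\mapsto\chi^\tau_{ij}$ or $\tau\mapsto\gamma^\tau_{ij}$, and suppose that $f$ is not constant on $\mathcal F$. For each $b\in\{0,1\}$, there is a state $(K',A',\sigma')$ with $|K'|\le|K|+2$ whose family is contained in $\{\tau\in\mathcal F:f(\tau)=b\}$. It has no additional breakpoint if $b=f(\sigma)$, and at most nine otherwise.*

**Proof.** Choose $\tau\in\mathcal F$ with $f(\tau)=b$, taking $\tau=\sigma$ if possible. If $f$ is a precedence function, let $K'=K\cup\{i,j\}$ and $A'=A$. If $f$ is an arc function, then $i$ is neither the depot nor the last item of a cell, because $f$ is not constant. Let $i'$ be the successor of $i$ in $\tau$, and put $K'=K\cup\{i,i'\}$ and $A'=A\cup\{(i,i')\}$.

In both cases, $\mathcal F'=\mathcal F(K',A',\tau)$ is contained in $\mathcal F$, and $f=b$ on $\mathcal F'$. If $\tau=\sigma$, we are done. Otherwise, it suffices to turn $\sigma$ into a member $\sigma'$ of $\mathcal F'$ by at most three moves of type (O2).

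Add the items $w\in K'\setminus K$ to $K$ one at a time. Before adding $w$, let $u$ be the last item of the current set $K$ that precedes $w$ in $\tau$. By (O1), we may move $w$ directly after $u$. The current ordering then agrees with $\tau$ on the enlarged set. After at most two moves, it belongs to $\mathcal F(K',A,\tau)$.

In the arc case, it remains to create $(i,i')$. The segment $S$ between $i$ and $i'$ in the current ordering is disjoint from $K'$. If it is nonempty, apply (O1) to the state $(K',A',\tau)$, the ordering $\tau$ and any $w\in S$. This gives an open item $u$ in the same cell, and $u\ne i$ because $i$ is a tail in $A'$. Move $S$ directly after $u$. □

**Lemma 4.3.** *Let $0\le k\le t$ be integers. In every tree with fewer than $\binom tk$ leaves, some leaf hosts the family of a state with $|K|\le2\lambda^{-4}+2t$ and at most $9k$ breakpoints.*

**Proof.** With each word in $\{0,1\}^t$ having $k$ ones, we associate a walk. It starts at the root with the state $(K_0,\emptyset,\sigma_0)$. At an internal node, the branching variable is $f(\pi)$ or $f(\rho)$ for an arc or precedence function $f$.

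If $f$ is constant on the current family, go to the corresponding child and keep the state. Otherwise, read the next letter. Put $b=f(\sigma)$ if the letter is $0$, and $b=1-f(\sigma)$ if it is $1$. Go to child $b$ and update the state by Lemma 4.2, making all choices by a fixed rule. Stop at a leaf or when the word is exhausted.

The current node always hosts the current family, and the state obeys the announced bounds. So we are done if some walk reaches a leaf. Otherwise, every walk reads its whole word. Two distinct words give the same walk until their first different letter, and then lead to different children. The walks therefore end at the roots of $\binom tk$ disjoint subtrees, a contradiction. □

**Lemma 4.4.** *There is an absolute constant $C_1$ with the following property. Let $v$ host the family of a state $(K,A,\sigma)$ with $m$ breakpoints.*

*(a) If $r\ge1$ and every cell has at most $q/r$ items, then*
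$$\mathrm{LB}_r(v)\le C_1\left(|K|^{3/4}+\lambda m+\frac{\sqrt{rn}}{\lambda}\right).$$

*(b) If $\lambda=1$, then $\mathrm{LB}_0(v)\le\mathrm{tsp}^P+\mathrm{tsp}^D+C_1(|K|^{3/4}+m)$.*

**Proof.** Consider two consecutive items of $\sigma|_K$. If the path of $\sigma$ between them has no breakpoint, they are also consecutive in $\sigma_0|_K$. Otherwise they lie in one cell, because the arcs of $\sigma$ between cells are arcs of $\sigma_0$ with both ends in $K$. The latter case occurs at most $m$ times. Lemma 3.1 yields
$$c^P(\sigma|_K)+c^D(\sigma|_K)=O(|K|^{3/4}+\lambda m).\tag{5}$$

In each cell, let $U$ be the set of items outside $K$. If $U\neq\emptyset$, the cell has an open item by (O1). Insert $U$ into $\sigma|_K$ directly after that item. However the sets $U$ are ordered internally, the result belongs to the family.

(a) Put $h=120r$. Order each set $U$ with $|U|<h$ in a fixed way. This adds $O(\lambda|U|)=O(\lambda\sqrt{h|U|})$ to the length in each city. The other sets $U$ are our blocks.

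To define $\alpha_U$, distribute $U$ uniformly at random among $h$ numbered groups with prescribed sizes $\lfloor|U|/h\rfloor$ or $\lceil|U|/h\rceil$. List the groups by number, each in a Z-ordering of its pickup locations. Then reverse the whole list with probability $1/2$. These locations lie in a square of side $\lambda$, so Lemma 3.1 bounds the added pickup length by
$$O\left(h\lambda\sqrt{|U|/h}+h\lambda\right)=O\left(\lambda\sqrt{h|U|}\right).$$

Two items can be adjacent only if their groups are equal or consecutive. This has probability at most
$$\frac{3\lceil|U|/h\rceil}{|U|-1}\le\frac{12}{h}=\frac1{10r}.$$
An item can be adjacent to $*$ only if it is in the first or last group, which has probability at most $4/h$.

Make these choices independently in all blocks, and define $\beta$ in the same way from the delivery locations. The hypotheses of Lemma 2.2 hold. By the Cauchy–Schwarz inequality,
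$$\sum_U\lambda\sqrt{h|U|}\le\lambda\sqrt{h\lambda^{-4}n}=\frac{\sqrt{hn}}{\lambda}.$$
Together with (5), this proves (a).

(b) There is only one set $U$. If $|U|\ge2$, make it a block. Let $\alpha_U$ and $\beta_U$ follow shortest pickup and delivery circuits, in a random direction. The added length is at most $\mathrm{tsp}^P+\mathrm{tsp}^D+O(1)$. Apply Lemma 2.1 and (5). □

**Proof of the lower bound in Theorem 4.1.** Assume (P1) and (P3), with $n$ large. Fix a constant $M\ge8$ with $M>11C_1/\sqrt\delta$, and take $\eta\le1/(2M(2s)^{1/4})$. Put $G=Mg$ and
$$t=\left\lfloor\frac{n}{G^{4/3}}\right\rfloor,\qquad k=\left\lfloor\frac{n}{\sqrt r\,G^2}\right\rfloor.$$
Let $\lambda$ be the power of two satisfying
$$\sqrt r\,Gn^{-1/4}\le\lambda<2\sqrt r\,Gn^{-1/4}.$$

The hypothesis $r^{3/4}g\le\eta n^{1/4}$ gives $\lambda\le(2sr)^{-1/4}$ and $r\le n^{1/3}$. Let $\mu$ be the largest power of two not exceeding $(2sr)^{-1/4}$. Then $\mu\ge\lambda$, and $\mu\ge n^{-1/8}$ for large $n$. By (P3), each cell has at most $2n\mu^4\le n/(sr)\le q/r$ items.

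Suppose that a tree has fewer than $\binom tk$ leaves. Lemma 4.3 gives a leaf $v$ and a state with $|K|\le4n/G^{4/3}$ and at most $9k$ breakpoints. By Lemma 4.4(a) and (P1),
$$\mathrm{LB}_r(v)\le C_1(3+18+1)\frac{n^{3/4}}{G}<\frac{2\sqrt\delta\,n^{3/4}}{g}\le\frac{\mathrm{opt}}g.$$
Hence $N_r(g)\ge\binom tk\ge(t/k)^k$.

Since $\sqrt r\,G^2\le\sqrt n$, rounding loses at most a factor two in $t$ and in $k$. Thus $t/k\ge G^{2/3}/2\ge(2g)^{2/3}$, and
$$\log N_r(g)\ge\frac{n\log(2g)}{3M^2\sqrt r\,g^2}.$$
Decreasing $\eta$ if necessary completes the proof. □

The same argument shows that, for $r=0$, even a small improvement on the root bound is expensive.

**Proposition 4.5.** *For every $\varepsilon>0$, there is $\varepsilon'>0$ such that the following holds for large $n$. On any Euclidean instance, a tree whose leaves all satisfy $\mathrm{LB}_0(v)\ge\mathrm{tsp}^P+\mathrm{tsp}^D+\varepsilon\sqrt n$ has at least $n^{\varepsilon'\sqrt n}$ leaves.*

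**Proof.** Take $\lambda=1$, $t=\lfloor n^{3/5}\rfloor$ and $k=\lfloor\varepsilon\sqrt n/(18C_1)\rfloor$. For large $n$, we have $C_1((2+2t)^{3/4}+9k)<\varepsilon\sqrt n$. By Lemmas 4.3 and 4.4(b), the tree has at least $(t/k)^k$ leaves. □

### 4.2. ...from above

By (P1), a short delivery circuit forces a long pickup circuit. We exploit this by enumerating the long delivery arcs. Property (P2) limits the number of cases.

**Proof of the remaining assertions of Theorem 4.1.** Assume (P1) and (P2). Every circuit has length at most $4n$, so (P1) shows that $c^Px^P\ge\delta\sqrt n/4$ is valid. This inequality is $0$-admissible at the root. Together with (4), it proves (ii).

Now let $1\le g\le n^{1/4}$ and $B=\mathrm{opt}/g$. Put
$$\ell=\begin{cases}\dfrac{\delta n^{3/2}}{2(n+1)B}&\text{if }B^2\le\delta n^{3/2}/2,\\[2mm]0&\text{otherwise.}\end{cases}$$
Call an arc $a$ *long* if $c^D_a\ge\ell$. We build a tree that processes the long arcs in a fixed order, and never branches at a node without solutions.

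*Construction.* Certain nodes, including the root, are *checkpoints*. At a checkpoint, $x^D_a$ is fixed for the long arcs processed so far. Let $L$ be the set of those fixed to $1$, and $K$ the set of items they cover. The only other fixed variables are the precedence variables within $K$, which are all fixed, in both circuits. All solutions at the checkpoint thus restrict to the same partial solution $(\pi_K,\rho_K)$.

The checkpoint is *active* if it has a solution and $c^P(\pi_K)+c^D(\rho_K)<B$. At an active checkpoint, branch on $x^D_a$ for the next long arc $a$. In the branch $x^D_a=1$, update $K$ and branch on all newly required precedence variables. The resulting nodes are checkpoints. Inactive checkpoints are leaves, and so are those where no long arc remains.

*Bounds at the leaves.* Leaves without solutions have an infinite bound. At any other checkpoint, the triangle inequality makes
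$$c^Px^P\ge c^P(\pi_K)\qquad\text{and}\qquad c^Dx^D\ge c^D(\rho_K)$$
valid. These inequalities are $0$-admissible, so they give the bound $B$ at inactive checkpoints.

Consider an active checkpoint where no long arc remains. If $\ell=0$, then $K$ contains all items, and $(\pi_K,\rho_K)$ is a solution of cost less than $\mathrm{opt}$, which is impossible. Hence $\ell>0$. Since $L\subseteq\rho_K$, every solution at this node satisfies
$$c^D(\rho)\le B+(n+1)\ell\le\delta n^{3/2}/B.$$
By (P1), the inequality $c^Px^P\ge B$ is valid there. Every leaf therefore has $\mathrm{LB}_0\ge B$.

*Size.* At an active checkpoint, $\ell|L|\le c^D(\rho_K)<B$. We claim that
$$|K|\le k:=\min\left\{n,\ \frac{8C_0^2\,n}{\delta g^2}\right\}.$$
If $\ell>0$, this follows from $|K|\le2B/\ell$ and (4). If $\ell=0$, then (4) gives $g^2<2C_0^2/\delta$, so $k=n$.

An active checkpoint is determined by the number of processed arcs, the partial solution $(\pi_K,\rho_K)$, and the subset $L$ of the arcs of $\rho_K$. The function $t\mapsto(\kappa n/t)^t$ increases on $[1,n]$. By (P2), the number of active checkpoints is thus at most
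$$n^{O(1)}\,2^k(\kappa n/k)^{4k}.$$

Processing one arc adds at most two items to $K$. They can be inserted into the two orderings in at most $n^4$ ways. The corresponding subtree has $O(n)$ levels, each with $O(n^4)$ nodes that have a solution, and hence $O(n^5)$ nodes in all. Since $k=\Theta(n/g^2)$, we obtain
$$\log N_0(g)=O\left(\log n+\frac{n\log(2g)}{g^2}\right).$$
The second term dominates because $g\le n^{1/4}$. □

## 5. Concluding remarks

With variable branching and a fixed number of stacks, random instances require exponentially many nodes even if the PATSP polytope and the projection onto the precedence variables are known completely. The result is asymptotic. It does not conflict with the small trees reported in [4] for at most 18 items.

Some restriction on the cuts is necessary. Let $\mathrm{mst}$ be the weight of a minimum spanning tree for $c^P+c^D$. By (1), the inequality $c^Px^P+c^Dx^D\ge\mathrm{mst}/s$ is valid, and it gives a root bound of at least $\mathrm{opt}/(2s)$. This inequality has many arc variables in both circuits. Theorem 4.1 shows that, with variable branching in this formulation, such cuts are needed to obtain a constant gap from a tree of polynomial size. We have not determined the exact dependence on $r$, nor whether branching on general disjunctions avoids the lower bound.

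## Appendix

**Proof of Lemma 2.2.** Tournament constraints were treated in Lemma 2.1. By symmetry, consider a valid inequality whose nonzero coefficients on $x^D$ lie in a set $R$ of at most $r$ arcs. It suffices to construct a random solution in $\mathcal B\times\mathcal B$ whose mean characteristic point agrees with (3) on $x^P$, $y^P$, $y^D$ and the coordinates $x^D_a$ with $a\in R$.

Let $u$ and $u'$ be the vertices just before and after a block $U$. Associate the arcs $(i,j)$ and $(j,i)$ inside $U$ with the edge $\{i,j\}$. Associate the arcs $(u,i)$ and $(i,u')$ with the edge $\{*,i\}$. Every arc whose presence is not constant on $\mathcal B$ is associated with an edge of exactly one block.

Fix a block $U$. Let $E$ be the set of its edges associated with arcs of $R$, and $W\subseteq U\cup\{*\}$ the set of their ends. Thus $|E|\le r$ and $|W|\le2r$. Sample $\alpha_U$. If $E=\emptyset$, set $\rho_U=\alpha_U$. Otherwise, we use two kinds of rearrangement.

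*Avoiding $E$.* Since $|U|\ge4r+1$, the restrictions of $\alpha_U$ to $U\cap W$ and $U\setminus W$ can be interleaved so that no item of $W$ is first, last, or adjacent to another item of $W$. The resulting cycle has no edge of $E$.

*Using exactly one edge of $E$.* Let $e=\{i,j\}\in E$ with $j\ne *$. Let $\mathcal G_e$ be the event that the cycle of $\alpha_U$ has no edge of $E$, and no edge joining $i$ or $j$ to $W$. At most $5r$ edges are excluded, so $\Pr[\mathcal G_e]\ge1/2$. On this event, move $j$ directly after $i$ on the cycle. Every new edge other than $e$ has an end outside $W$. The resulting cycle therefore meets $E$ exactly in $e$.

Let $p_e\le1/(10r)$ be the probability that $e$ lies on the cycle of $\beta_U$. Given $\alpha_U$, choose the rearrangement for $e$ with probability $p_e/\Pr[\mathcal G_e]$ if $\mathcal G_e$ holds, and with probability $0$ otherwise. These probabilities sum to at most $1/5$. With the remaining probability, choose the rearrangement avoiding $E$. The cycle of the resulting ordering $\rho_U$ contains each $e\in E$ with probability exactly $p_e$.

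Finally, reverse both $\alpha_U$ and $\rho_U$ with probability $1/2$. This preserves the distribution of $\alpha_U$, and makes that of $\rho_U$ invariant under reversal. Each of the two arcs associated with $e$ now has probability $p_e/2$, as it has under $\beta$. Treating the blocks independently gives a pair $(\alpha,\rho)$ with the required means.

It remains to check that $(\alpha,\rho)$ is a solution. At most $r$ blocks have $E\ne\emptyset$, and together they contain at most $q$ items. Each of them splits into two parts on which $\alpha$ and $\rho$ agree: either $U\cap W$ and its complement, or $\{j\}$ and its complement. Put all first parts in one class and all second parts in another. Every remaining item has the same order relative to all other items in $\alpha$ and $\rho$. Since $sq\ge n$, these items can be distributed over the unused capacity. □

**Proof of Lemma 3.1.** Say that two consecutive points have *level* $j$ if the smallest dyadic subcube containing both has side $\lambda2^{-j}$. Each such subcube accounts for fewer than $2^d$ pairs of level $j$, since the points of each of its children are consecutive. The length is therefore at most
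$$\sum_{j\ge0}\min\{t,2^{d(j+1)}\}\sqrt d\,\lambda2^{-j}.$$
Splitting the sum at $2^{dj}=t$ gives two geometric series, each of order $\lambda t^{1-1/d}$. □

**Proof of Proposition 3.2.** Let $Z_t(a,b)$ be the number of partial solutions of size $t$ with $c^P(\pi)\le a$ and $c^D(\rho)\le b$. We first show that
$$\mathbb E\,Z_t(a,b)\le\left(\frac{169\,s^6\,n\,(ab)^2}{t^4}\right)^t.\tag{6}$$

A partial solution is determined by the sequence $\tau$ of (1) and by two words in $\{1,\dots,s\}^t$, which give the class at each position of $\pi$ and of $\rho$. There are at most $n^ts^{2t}$ choices.

Fix $\tau$. In one city, the $t$ successive displacements along $\tau$, starting from the depot, have joint density at most $1$ on $(\mathbb R^2)^t$. In polar coordinates, the set $\{\sum_i\|w_i\|\le L\}$ has volume $\omega^tL^{2t}/(2t)!$, where $\omega<7$ is the length of the unit circle. As $(2t)!\ge(2t/\mathrm e)^{2t}$, the probability that $\tau$ has length at most $L$ is at most $(13L^2/t^2)^t$. The two cities are independent. Taking $L=sa$ and $L=sb$, as (1) allows, proves (6).

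For (P1), put $\delta=1/(104s^3)$. With probability tending to $1$, each city has an item at distance at least $1/4$ from its depot. All Hamiltonian circuits then have length in $[1/2,4n]$. Suppose that a solution violates (P1), and round its two lengths up to powers of two $a$ and $b$. Then $ab<4\delta n^{3/2}$ and $Z_n(a,b)\ge1$. There are $O(\log^2n)$ such pairs $(a,b)$, and (6) gives $\mathbb E\,Z_n(a,b)\le4^{-n}$ for each. A union bound proves the product inequality. The bound on $\mathrm{opt}$ follows from the inequality of arithmetic and geometric means.

For (P2), take $a=b=C_0n^{3/4}$ in (6). The expectation is at most $(\kappa n/t)^{4t}$ for a suitable $\kappa\ge3$ depending on $s$. Markov's inequality and a union bound over $t$ give failure probability at most $1/n$.

For (P3), there are $O(\sqrt n)$ cubes to consider. The number of items in each is binomial with mean at least $\sqrt n$. By Chernoff's inequality, it exceeds twice its mean with probability at most $\exp(-\sqrt n/3)$. □
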